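\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nni}{\mathrm{NNI}}
\newcommand{\HT}{\mathrm{HT}}

\begin{document}

\title{\textbf{A short proof of asymptotic normality for nearest neighbor imputation in survey sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest neighbor imputation replaces a missing survey item by the value of the closest respondent. In this article, we give a short, self-contained proof of the central limit theorem of Yang and Kim (2017) for the imputed estimator with a scalar matching variable. We sort the sample and observe that a donor can lie $h$ places from its recipient only if $h$ specified units all fail to respond. This controls both the matching bias and the reuse of donors, with no density conditions. A comparison of characteristic functions then carries normality over from the complete-data estimator. We also state the design conditions that the original theorem leaves implicit, show that it fails without them, and verify them for a standard class of designs.

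\medskip
\noindent\emph{Key Words:} Central limit theorem; Hot deck; Matching; Missing at random.
\end{abstract}

\section{Introduction}

Survey organizations often fill in a missing item by copying it from the most similar respondent. The resulting estimator is easy to compute but awkward to analyze, because a donor is used a random number of times. \citet{chen2000} studied its bias and variance, and \citet{shao2008} proved asymptotic normality for means and quantiles. \citet{abadie2006} analyzed matching estimators for independent observations, and \citet{abadie2012} gave a martingale representation for them. \citet[Theorem 1]{yang2017} obtained a normal limit under a general sampling design, with matching on a scalar summary of the covariates. More recently, \citet{chenhan2026} proved that the conditional variance of the matching estimator concentrates around its mean, and \citet{liu2026} derived the bias and variance of nearest neighbor mass imputation.

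The proof of Yang and Kim takes two facts from \citet{abadie2006}: the order of the matching discrepancy, and a moment bound for the number of times a unit is used as a match. Both come from calculations with the covariate densities of an independent sample, the second through the volumes of catchment areas. However, the covariates in a complex sample need not be independent. The proof also ends with an appeal to the central limit theorem, although normality is assumed only for the complete-data estimator.

In this article, we replace these ingredients by an elementary argument. We hold the sample and the covariates fixed, and use only the randomness of the response indicators. If the sample is sorted by the matching variable and every unit responds with probability at least $\epsilon$, then
\[
\pr(\text{the $i$th unit donates to the $j$th})\le(1-\epsilon)^{|i-j|}.
\]
Two geometric series then give both facts, for any arrangement of the sampled covariates. For the limit law, we note that the imputed and complete-data estimators share one design term. Its characteristic function can be read off from the complete-data limit. The whole proof uses only Minkowski's inequality, Taylor's formula and the continuity theorem for characteristic functions.

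Several ideas have precedents. The closest result to our moment bound is that of \citet[Lemma 4]{guo2022}, who bounded all moments of the match counts under overlap, without density conditions, for independent observations in any dimension. Bounding sorted distances by a telescoping sum is familiar from matched pair designs \citep{bai2022}. The decomposition of the error is that of Yang and Kim. Conditioning on everything except the outcomes follows \citet{abadie2006}, and combining a conditional with an unconditional normal limit is standard in two-phase sampling \citep{chenrao2007}.

\section{Basic Setup}

The finite population $\F_N$ consists of $N$ independent copies $(x_i,y_i,\delta_i)$ of $(x,y,\delta)$. The covariate vector $x_i$ is always available, and $y_i$ is available only when $\delta_i=1$. Write $X=(x_1,\ldots,x_N)$. The target is $\mu_g=N^{-1}\sum_{i=1}^Ng(y_i)$ for a known function $g$, which includes means and proportions.

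A sample $A$ is drawn with inclusion indicators $I_i$ and inclusion probabilities $\pi_i$. Let $n\le N$ be the sample size, or its expectation if the size $|A|$ is random. Limits are taken as $n\to\infty$, with $|A|\to\infty$ in probability. The sampling fraction $n/N$ need not vanish. Under full response one would use the Horvitz--Thompson estimator $\hat\mu_{g,\HT}=N^{-1}\sum_{i\in A}\pi_i^{-1}g(y_i)$.

\begin{assumption}[Response mechanism]\label{a:mar}
For some $\epsilon\in(0,1)$, almost surely $\pr(\delta=1\mid x,y)=\pr(\delta=1\mid x)\ge\epsilon$.
\end{assumption}

Given a scalar matching variable $m_i=m(x_i)$, imputation has two steps.
\begin{description}
\item[Step 1.] The donor of $j\in A$ is the sampled respondent $i$ that minimizes $|m_i-m_j|$, with ties going to the smaller $m_i$. In particular, a respondent is its own donor. Put $d_{ij}=1$ if $i$ is the donor of $j$, and $d_{ij}=0$ otherwise. All $d_{ij}$ are zero if nobody responds.
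\item[Step 2.] Compute
\[
\hat\mu_{g,\nni}=\frac1N\sum_{j\in A}\frac1{\pi_j}\sum_{i\in A}d_{ij}g(y_i)
=\frac1N\sum_{i\in A}\frac{\delta_i(1+k_i)}{\pi_i}g(y_i),
\]
where $k_i=\sum_{j\in A}(\pi_i/\pi_j)(1-\delta_j)d_{ij}$.
\end{description}

\section{Main result}

We write $\var_p$ for the design variance given $\F_N$, while $E$ and $\pr$ refer to the model and the design jointly. The letter $C$ denotes a constant that does not depend on $n$ or $N$ and may change from line to line. Let $\mu_g(x)=E\{g(y)\mid x\}$ and $\sigma_g^2(x)=\var\{g(y)\mid x\}$. Abbreviate $\mu_i=\mu_g(x_i)$, $\sigma_i^2=\sigma_g^2(x_i)$ and $e_i=g(y_i)-\mu_i$, and define
\[
T_n=n^{1/2}(\hat\mu_{g,\nni}-\mu_g),\qquad H_n=n^{1/2}(\hat\mu_{g,\HT}-\mu_g),\qquad v_n=\var_p(H_n).
\]

\begin{assumption}[Design]\label{a:design}
(i) For positive constants $C_1$ and $C_2$, $C_1\le N\pi_i/n\le C_2$ for all $i$; (ii) $v_n=O_p(1)$, and $v_n^{-1/2}H_n\to\N(0,1)$ in distribution.
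\end{assumption}

\begin{assumption}[Model]\label{a:model}
(i) The variable $m$ has a continuous distribution with bounded support; (ii) $|\mu_g(x)-\mu_g(x')|\le C|m(x)-m(x')|$; (iii) $E\{|g(y)|^{2+\gamma}\mid x\}\le C$ for some $\gamma\in(0,1]$.
\end{assumption}

Assumptions \ref{a:mar}--\ref{a:model} are implied by Assumptions 1--3 of \citet{yang2017}, all three of which their proof uses. We have dropped their density bounds and the convexity of the support. We also need the limit in Assumption \ref{a:design} (ii) only unconditionally, whereas they assume it given $\F_N$.

For $i=1,\ldots,N$, introduce the weights
\[
a_i=\frac{n^{1/2}}N\left\{\frac{I_i}{\pi_i}\delta_i(1+k_i)-1\right\}
=\frac{n^{1/2}}N\Bigl(\sum_{j\in A}\frac{d_{ij}}{\pi_j}-1\Bigr),\qquad
b_i=\frac{n^{1/2}}N\left(\frac{I_i}{\pi_i}-1\right).
\]
If the sample contains a respondent, then $\sum_id_{ij}=1$ for each $j\in A$. Substituting $g(y_i)=\mu_i+e_i$ gives
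\begin{equation}
T_n=S_n+\sum_{i=1}^Na_ie_i+B_n,\qquad H_n=S_n+\sum_{i=1}^Nb_ie_i,\label{eq:dec}
\end{equation}
where
\[
S_n=\sum_{i=1}^Nb_i\mu_i,\qquad B_n=\frac{n^{1/2}}N\sum_{i,j\in A}\frac{d_{ij}}{\pi_j}(\mu_i-\mu_j).
\]
The identity for $H_n$ holds always. The two residual sums have conditional variances
\[
U_n=\sum_{i=1}^Na_i^2\sigma_i^2,\qquad W_n=\sum_{i=1}^Nb_i^2\sigma_i^2.
\]

Read literally, the theorem of Yang and Kim is false, as Examples \ref{ex:1} and \ref{ex:2} below show. It relies on two conventions about the design, which we now state.

\begin{assumption}[Implicit design conditions]\label{a:conv}
(i) Given $X$, the sample $A$ is independent of $\{(y_i,\delta_i):i=1,\ldots,N\}$; (ii) each of the variances $v_n$, $W_n$ and $U_n$ differs from its expectation by $o_p(1)$.
\end{assumption}

Part (i) allows any dependence of the design on the covariates. The original proof uses it when it treats the $e_i$ as centered, with variance $\sigma_i^2$, given the sample. In part (ii), the conditions on $v_n$ and $W_n$ concern only the complete-data estimator. The condition on $U_n$ is used in the original, which defines $V_g^e$ as a limit of expectations in the theorem and as the probability limit of $U_n$ in the proof.

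The following lemma contains everything we need to know about matching. All proofs are in the Appendix.

\begin{lemma}\label{lem}
Let Assumptions \ref{a:mar}, \ref{a:model} (i) and \ref{a:conv} (i) hold. Put $q=1-\epsilon$ and $K_i=\sum_{j\in A}d_{ij}$, and let $\ell$ be the range of the sampled values of $m$. For every $i\in A$ and $r\ge1$,
\[
E(K_i^r\mid X,A)\le\Bigl(\frac2{1-q^{1/r}}\Bigr)^r,\qquad
E\Bigl(\sum_{i,j\in A}d_{ij}|m_i-m_j|\Bigm|X,A\Bigr)\le\frac{2q\ell}{(1-q)^2}.
\]
\end{lemma}

We can now state the theorem of Yang and Kim.

\begin{theorem}\label{thm:1}
Under Assumptions \ref{a:mar}--\ref{a:conv}, the two sequences in
\begin{align*}
V_g^\mu&=\lim_{n\to\infty}\frac n{N^2}E\Bigl\{\var_p\Bigl(\sum_{i\in A}\frac{\mu_g(x_i)}{\pi_i}\Bigr)\Bigr\},\\
V_g^e&=\lim_{n\to\infty}\frac n{N^2}E\Bigl[\sum_{i=1}^N\Bigl\{\frac{I_i}{\pi_i}\delta_i(1+k_i)-1\Bigr\}^2\sigma_g^2(x_i)\Bigr]
\end{align*}
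are bounded. Whenever the limits exist, as the original statement presupposes,
\[
n^{1/2}(\hat\mu_{g,\nni}-\mu_g)\to\N(0,V_g^\mu+V_g^e)
\]
in distribution.
\end{theorem}

\begin{remark}[The range of summation]
The sum in $V_g^e$ runs over the population, as in the appendix of \citet{yang2017}. Their statement prints a sum over $A$. The difference is $nN^{-2}E(\sum_{i\notin A}\sigma_i^2)=O(n/N)$, so the two versions agree when $n/N\to0$. Under simple random sampling with $n/N\to f$, it tends to $f(1-f)E\{\sigma_g^2(x)\}$ and has to be kept.
\end{remark}

The results that Yang and Kim quote from \citet{abadie2006} concern independent, identically distributed units. The sampled units are of this kind when the design does not depend on the population values. In that setting Assumption \ref{a:conv} can be proved, once the variance bound in Assumption \ref{a:design} (ii) is read, as usual, as holding for all bounded study variables.

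\begin{theorem}\label{thm:2}
Let Assumptions \ref{a:mar}, \ref{a:design} (i) and \ref{a:model} hold. Suppose that $A$ is independent of $\F_N$, that $|A|=n$, and that
\begin{equation}
\var_p\Bigl(\frac1N\sum_{i\in A}\frac{z_i}{\pi_i}\Bigr)\le\frac Cn\max_iz_i^2\quad\text{for all }z\in\mathbb R^N.\label{eq:bdd}
\end{equation}
Then Assumption \ref{a:conv} holds.
\end{theorem}

Condition (\ref{eq:bdd}) holds, for instance, if the joint inclusion probabilities satisfy $|\pi_{ij}-\pi_i\pi_j|\le Cn/N^2$ for $i\ne j$, as they do under simple random sampling. Theorem \ref{thm:2} is a survey counterpart of the concentration result of \citet{chenhan2026}. It is not used in the proof of Theorem \ref{thm:1}.

For general designs, neither part of Assumption \ref{a:conv} can be deleted. In both examples, $g(y)=y$, $m=x$ is uniform on $[0,1]$, $\delta$ is an independent Bernoulli$(1/2)$ variable, and $n/N\to0$. The printed assumptions of Yang and Kim hold in each.

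\begin{example}[An informative design]\label{ex:1}
Let $y=\pm1$ with equal probabilities, independently of $(x,\delta)$. Use Poisson sampling with $\pi_i=n/(Nw_i)$, where $w_i=(1+y_i/2)^{-1}$. Given $A$, the sampled units are independent, with $y$ independent of $(x,\delta)$ and $\pr(y=1)=3/4$. Under this law $w$, $wy$ and $y$ have means $1$, $0$ and $1/2$. Respondents contribute their own $wy$, and nonrespondents contribute their own $w$ times another unit's $y$. Hence $E(\hat\mu_{g,\nni})\to1/4$. Since $|\hat\mu_{g,\nni}|\le2|A|/n$ is uniformly integrable and $\mu_g\to0$, the estimator is not even consistent.
\end{example}

\begin{example}[An unstable variance]\label{ex:2}
Let $y=x$. Use simple random sampling if $x_1\le1/2$, and Poisson sampling with $\pi_i=n/N$ otherwise. All $e_i$ vanish, so (\ref{eq:dec}) and Lemma \ref{lem} give $T_n=H_n+o_p(1)$. The limit is an equal mixture of $\N(0,1/12)$ and $\N(0,1/3)$, which is not normal.
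\end{example}

\section{Discussion}

The argument relies on the ordering of the real line, and on the response indicators remaining independent given the sorted sample. It therefore does not cover multivariate matching, or a matching variable fitted to the observed outcomes. We have also not revisited the quantile linearization or the replication variance estimator of \citet{yang2017}. Since Lemma \ref{lem} does not involve $g$, it may be useful for those problems too.

\section*{Appendix}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proof for Lemma \ref{lem}}

Condition on $(X,A)$. The sampled values of $m$ are almost surely distinct, so we may label the sample so that $m_1<\cdots<m_{|A|}$. The $\delta_i$ are independent, and each equals zero with probability at most $q$. If $i\ne j$ and $d_{ij}=1$, then $j$ and all units strictly between $i$ and $j$ are nonrespondents. These are $|i-j|$ units, so
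\[
\pr(d_{ij}=1\mid X,A)\le q^{|i-j|},
\]
which also holds trivially for $i=j$. By Minkowski's inequality,
\[
\{E(K_i^r\mid X,A)\}^{1/r}\le\sum_jq^{|i-j|/r}\le\frac2{1-q^{1/r}}.
\]
Next, $\sum_j(m_{j+h}-m_j)\le h\ell$, because each gap between consecutive values is counted at most $h$ times. Hence
\[
E\Bigl(\sum_{i,j}d_{ij}|m_i-m_j|\Bigm|X,A\Bigr)\le2\sum_{h\ge1}q^h\,h\ell=\frac{2q\ell}{(1-q)^2}.
\]

\section{Proof for Theorem \ref{thm:1}}

\emph{Step 1: the bias and the weights.}
The probability that nobody responds is at most $E(q^{|A|})\to0$. Since $n^{1/2}/(N\pi_j)\le Cn^{-1/2}$, the Lipschitz condition and Lemma \ref{lem} give $E|B_n|\le Cn^{-1/2}$. Thus
\[
T_n=S_n+\sum_{i=1}^Na_ie_i+o_p(1).
\]
Moreover, $|a_i|\le Cn^{-1/2}K_i+n^{1/2}/N$, where $K_i=0$ for $i\notin A$. The same bound holds for $|b_i|$ with $I_i$ in place of $K_i$. As $E|A|=n\le N$, Lemma \ref{lem} gives, for each $r\ge2$,
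\begin{equation}
E\sum_{i=1}^N(|a_i|^r+|b_i|^r)\le C(n^{1-r/2}+n^{r/2}N^{1-r})\le Cn^{1-r/2}.\label{eq:w}
\end{equation}
Taking $r=2$ shows that $EU_n$ and $EW_n$ are bounded.

\medskip
\noindent\emph{Step 2: integrating out the residuals.}
Let $\G$ be generated by $X$, $A$ and all the $\delta_i$. Then $S_n$, $a_i$ and $b_i$ are $\G$-measurable. Put $r=2+\gamma$. By Assumptions \ref{a:mar}, \ref{a:model} (iii) and \ref{a:conv} (i), the $e_i$ are independent given $\G$, with mean zero, variance $\sigma_i^2$ and uniformly bounded $r$th absolute moments.

Fix $t\in\mathbb R$, let $\iota$ be the imaginary unit, and write $\phi(Z)=E(e^{\iota tZ})$. For real $u$, Taylor's formula gives
\[
|e^{\iota u}-1-\iota u+u^2/2|\le\min(u^2,|u|^3)\le|u|^r.
\]
Apply this to $ta_ie_i$, and to a centered normal variable with the same conditional variance. The first two moments cancel, leaving
\[
|E(e^{\iota ta_ie_i}\mid\G)-e^{-t^2a_i^2\sigma_i^2/2}|\le C|ta_i|^r.
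\]
For complex numbers of modulus at most one, $|\prod z_i-\prod z_i'|\le\sum|z_i-z_i'|$. Therefore
\[
\Bigl|E\bigl(e^{\iota t\sum_ia_ie_i}\mid\G\bigr)-e^{-t^2U_n/2}\Bigr|\le C|t|^r\sum_{i=1}^N|a_i|^r,
\]
and the right side has expectation $O(n^{-\gamma/2})$ by (\ref{eq:w}). Multiplying by $e^{\iota tS_n}$ and taking expectations, we obtain
\begin{equation}
\phi(T_n)=E\bigl(e^{\iota tS_n}e^{-t^2U_n/2}\bigr)+o(1)=e^{-t^2EU_n/2}\phi(S_n)+o(1).\label{eq:T}
\end{equation}
The last equality uses $U_n-EU_n=o_p(1)$ and bounded convergence. The same argument with $b_i$ in place of $a_i$ gives
\begin{equation}
\phi(H_n)=e^{-t^2EW_n/2}\phi(S_n)+o(1).\label{eq:H}
\end{equation}

\medskip
\noindent\emph{Step 3: eliminating $S_n$.}
Both $H_n$ and $S_n$ have design mean zero, and $E(e_i\mid\G)=0$. Hence
\[
Ev_n=EH_n^2=ES_n^2+EW_n,\qquad ES_n^2=E\{\var_p(S_n)\}.
\]
The sequences in the theorem are thus $ES_n^2$ and $EU_n$. Since $v_n=O_p(1)$ and $v_n-Ev_n=o_p(1)$, the sequence $Ev_n$ is bounded, and so is $ES_n^2$. By Assumption \ref{a:design} (ii), $H_n=(Ev_n)^{1/2}Z_n+o_p(1)$ with $Z_n\to\N(0,1)$ in distribution. Characteristic functions converge uniformly on bounded sets, so $\phi(H_n)=e^{-t^2Ev_n/2}+o(1)$. As $EW_n$ is bounded, (\ref{eq:H}) yields $\phi(S_n)=e^{-t^2ES_n^2/2}+o(1)$. Substituting this in (\ref{eq:T}),
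\[
\phi(T_n)=e^{-t^2(ES_n^2+EU_n)/2}+o(1)\to e^{-t^2(V_g^\mu+V_g^e)/2}.
\]
The continuity theorem completes the proof.

\begin{remark}
The original proof defines $V_g^e$ as the probability limit of $U_n$, and offers no argument for $S_n\to\N(0,V_g^\mu)$. If one grants these two limits, the theorem follows at once from the first equality in (\ref{eq:T}). Step 3 and the conditions on $v_n$ and $W_n$ serve only to derive the second limit from the assumption actually made, which concerns $g(y)$ and not $\mu_g(x)$.
\end{remark}

\section{Proof for Theorem \ref{thm:2}}

Assumption \ref{a:conv} (i) is immediate, and the $\pi_i$ are nonrandom. Lemma \ref{lem} and (\ref{eq:w}) do not use Assumption \ref{a:design} (ii) or \ref{a:conv} (ii), so both are available.

\medskip
\noindent\emph{The variance $v_n$.}
Let $b=(b_1,\ldots,b_N)^\T$ and $\Sigma=E(bb^\T)$. Condition (\ref{eq:bdd}) says that $z^\T\Sigma z\le C\max_iz_i^2$. Since $b_i^2\le C/n$, writing $\mathbf 1$ for the vector of ones, we have
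\[
\tr(\Sigma^2)=E(b^\T\Sigma b)\le C/n,\qquad
\|\Sigma\mathbf 1\|^2\le\{\tr(\Sigma^2)\}^{1/2}\,\mathbf 1^\T\Sigma\mathbf 1\le Cn^{-1/2}.
\]
Put $\theta=E\{g(y)\}$ and $\eta_i=g(y_i)-\theta$. As $v_n=(\theta\mathbf 1+\eta)^\T\Sigma(\theta\mathbf 1+\eta)$,
\[
v_n-Ev_n=2\theta\mathbf 1^\T\Sigma\eta+\sum_{i\ne j}\Sigma_{ij}\eta_i\eta_j+\sum_i\Sigma_{ii}(\eta_i^2-E\eta_i^2).
\]
The first two terms are centered, with variances at most $C\|\Sigma\mathbf 1\|^2$ and $C\,\tr(\Sigma^2)$. In the third, $0\le\Sigma_{ii}\le C/N$. Truncating the identically distributed, integrable variables $\eta_i^2$ at a large constant and applying Chebyshev's inequality shows that this term is also $o_p(1)$.

\medskip
\noindent\emph{The variance $U_n$, given $A$.}
We use the Efron--Stein inequality \citep[Theorem 3.1]{blm2013}. If $Z$ is a square integrable function of independent variables, and $Z^{(k)}$ results from replacing the $k$th by an independent copy, then $\var(Z)\le\frac12\sum_kE\{(Z-Z^{(k)})^2\}$. Apply it, given $A$, to the pairs $(x_k,\delta_k)$.

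For $k\notin A$, the replacement changes $U_n$ by at most $Cn/N^2\le C/N$. For $k\in A$, it changes at most five terms $a_i^2\sigma_i^2$: that of $k$, and those of the nearest other respondents to the left and right of its old and new positions. By (\ref{eq:w}), the mean square of this change is at most
\[
CE(\max_ia_i^4)\le C\Bigl(E\sum_ia_i^8\Bigr)^{1/2}\le Cn^{-3/2}.
\]
Hence $E\{\var(U_n\mid A)\}\le C(N^{-1}+n^{-1/2})\to0$.

\medskip
\noindent\emph{The mean of $U_n$, given $A$.}
Put $w_j=n/(N\pi_j)$ and $f=n/N$, so that $a_i=n^{-1/2}(\sum_{j\in A}d_{ij}w_j-f)$. For distinct $j,l\in A$, let
\[
\alpha_n=E\Bigl(\sum_id_{ij}\sigma_i^2\Bigm|A\Bigr),\qquad
\beta_n=nE\Bigl(\sum_id_{ij}d_{il}\sigma_i^2\Bigm|A\Bigr).
\]
The $n$ sampled units are independent and identically distributed, so these numbers do not depend on $j$, $l$ or $A$. Clearly $\alpha_n\le C$. Summing over pairs and using Lemma \ref{lem} gives $(n-1)\beta_n\le CE(\sum_iK_i^2)\le Cn$, so $\beta_n$ is bounded too. With $M_s=n^{-1}\sum_{j\in A}w_j^s$, expanding $a_i^2$ yields
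\[
E(U_n\mid A)=\alpha_n(M_2-2fM_1)+\beta_n(M_1^2-M_2/n)+fE\{\sigma_g^2(x)\}.
\]
The variables $M_1$ and $M_2$ are bounded, and have variance $O(n^{-1})$ by (\ref{eq:bdd}) with $z_j=1$ and $z_j=w_j$. Thus $\var\{E(U_n\mid A)\}\to0$, and consequently $\var(U_n)\to0$.

Finally, $W_n$ is $U_n$ in the special case where every unit responds, so $\var(W_n)\to0$ as well.

\end{document}
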